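# Limits of Learning Network Growth from Influence Cascades in Evolving Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolving influence maximization learns how a network grows from the users that its own campaigns reach. We determine how early this feedback can reveal the capacity $N$ at which growth stops. Our setting is a preferential attachment tree with random Nettide arrivals, i.i.d. static edge weights, a constant number of seeds per trial and no visible join dates. The threshold is a network of $N^{2/(2+\kappa)+o(1)}$ users, for an explicit $\kappa\in(1/2,1]$. Below it, no adaptive policy can distinguish capacity $N$ from unlimited growth. Above it and before saturation, a mark-and-recapture policy that knows the other parameters estimates $N$ within a factor bounded in probability. For logistic growth and activation probability $p$, the threshold exponent is $4/(5+p^2)$. The previously known barrier, proved for a learner who sees every arrival, has exponent $2/3$.

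## I. Introduction

A campaign that lasts for weeks ends on a larger network than the one it started on. Wu et al. [1] formalize this as evolving influence maximization (EIM). Their framework first uses particle learning to fit the Nettide law [2] for the number $Z$ of users,
$$dZ/dt=\beta t^{-\theta}Z(N-Z).\tag{1}$$
The learner never sees $Z$. It sees the influenced users and their neighbors, and it scores particles by the degree increments of users influenced more than once. This step is tested experimentally in [1], without an error bound.

**How much can any method learn about (1) from this feedback?** Baek et al. [3] show that unbiased estimation of $N$ needs about $N^{2/3}$ arrivals, even if all of them are observed. Cascade feedback raises three further difficulties. It contains many degrees but no dates, so counting observations overstates its value. The learner chooses its observations adaptively. Finally, useful seeds must be found in a mostly hidden network.

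We obtain a sharp exponent from three components.

(1) A coupling that gives every user a separate clock. It bounds the information in the feedback essentially by the total degree of users influenced *twice* (Section IV).

(2) An upper bound on this total degree for every adaptive policy (Section V).

(3) A policy that attains the bound (Section VI).

Section VII combines them. Our results concern trees, as does the regret analysis of [1]. Unlike [1], we keep weights constant in time and read (1) as the rate of a birth process, as [3] does for its models.

## II. Related Works

### A. Learning from Diffusion

Influence maximization under the independent cascade (IC) model goes back to Kempe et al. [4]. Li et al. [5] and Wu et al. [1] select seeds for a predicted future network. Eckles et al. [6] bound the queries needed for good seeding, and Mossel and Sridhar [7] detect hubs from cascades. These last two works concern fixed graphs.

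The closest result is the Cramér–Rao bound of [3] for Bass and SIR models. For logistic growth, it postpones estimation until two-thirds of the time to the peak arrival rate. Under cascade feedback with small $p$, our threshold is almost four-fifths of that time, and it applies to biased estimators as well.

### B. Sampling and Random Trees

Estimating a static population from repeated sightings is classical; see [8] for social networks. Using twice-influenced users to measure growth is the idea of [1]. We also borrow the branching embedding of preferential attachment [9], its use for percolation [10], the Galton–Watson block construction for branching random walks [11], and crawling by degree [12].

## III. Learning Growth from Cascades

### A. Problem Formulation

Fix $\gamma=\beta N>0$, $\theta\in[0,1]$ and an integer $K\ge1$.

**Definition 1.** (Evolving tree.) At time $t=1$ there is one user, the *founder*, with a loop and hence degree 2. Users arrive at rate $\gamma t^{-\theta}Z(1-Z/N)$, where $N$ is an integer or $\infty$. Each picks one parent with probability proportional to degree.

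Edges carry i.i.d. pairs of weights with a fixed law. The parent-to-child weight $w$ lies in $[w_0,1]$ for some $w_0>0$, and $\mathbb P(w<1)>0$. The reverse weight may have any law on $[0,1]$.

**Definition 2.** (Cascade feedback.) Trials take place at $t=1,\dots,R$. In each, a policy picks at most $K$ seeds among the users it has seen, initially only the founder. Every directed edge is independently *live* with probability equal to its weight. Users reachable from a seed along live edges are *influenced*.

The policy sees these users, their neighbor lists and the outcomes of their activation attempts. Identifiers are independent random labels, and join dates are hidden.

We measure time by $s=\frac\gamma2\int_1^tu^{-\theta}du$. Let $s_r$ be the time of trial $r$, and put $L=s_R$ and $n=e^{2L}$. Thus $n$ is the expected final size when $N=\infty$. All limits are as $R\to\infty$, and "w.h.p." means with probability $1-o(1)$. We have $R=n^{\rho+o(1)}$, where
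$$\rho=0\ \text{ if }\theta<1,\qquad \rho=1/\gamma\ \text{ if }\theta=1.$$

### B. Overview of the Threshold

Put $\alpha(\lambda)=\frac12(1+\mathbb Ew^\lambda)$ and
$$\boxed{\ \kappa=\min_{0\le\lambda\le2}\big\{\lambda\rho+\max(\alpha(\lambda),\,1-\lambda)\big\}.\ }\tag{2}$$
Then $1/2<\kappa\le1$ and $\kappa\ge\min(\rho,1)$. We will show that $n^{1+\kappa/2+o(1)}$ is the largest detectable capacity.

The function $c(\lambda)=-\alpha'(\lambda)$ is positive and strictly decreasing. Let $\lambda_0$ be the largest root of $\alpha(\lambda)=1-\lambda$ in $[0,1]$. By convexity, $c(\lambda_0)\le1$, and $\lambda_0>0$ exactly when $\mathbb E\ln(1/w)>2$. Minimizing (2) gives three regimes:
$$\kappa=\begin{cases}\alpha(2)+2\rho,&\rho\le c(2),\\ \alpha(\lambda)+\lambda\rho\ \text{ with }c(\lambda)=\rho,&c(2)\le\rho\le c(\lambda_0),\\ 1-\lambda_0\max(1-\rho,0),&\rho\ge c(\lambda_0).\end{cases}\tag{3}$$

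**Example.** Take $w\equiv0.05$, the mean weight in the experiments of [1]. Evaluating (3) gives the following thresholds.

| Growth | $\kappa$ | Users needed |
|---|---|---|
| $\theta<1$ | 0.501 | $N^{0.800}$ |
| $\theta=1,\ \gamma=10$ | 0.624 | $N^{0.762}$ |
| $\theta=1,\ \gamma=2$ | 0.850 | $N^{0.702}$ |
| $\theta=1,\ \gamma=1.25$ | 0.942 | $N^{0.680}$ |
| $\theta=1,\ \gamma\le1$ | 1 | $N^{2/3}$ |

### C. Branching Representation

Call each unit of degree a *stub*. In the *free tree*, every stub rings at rate 1. Its owner then gets a child, and the two ends of the new edge become offspring of the stub. Stubs present at a given time have independent future progenies.

A tree with *multiplier* $\mu(s)\in[0,1]$ is the free tree run on the clock $\tau(s)=\int_0^s\mu$. In time $s$, Definition 1 is the tree with multiplier $1-Z/N$. We denote its law by $P_N$.

We use two standard facts. First, the size $\tilde Z$ of the free tree is a Yule process of rate 2. Hence $W(\tau)=e^{-2\tau}\tilde Z(\tau)$ is a mean-one martingale with a positive limit, and
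$$\mathbb E(W(\infty)-W(\tau))^2=e^{-2\tau}.\tag{4}$$
Second, the likelihood formula for counting processes [13] shows that laws with intensities $f$ and $g$ have relative entropy
$$\mathbb E_f\int\Big(f\ln\frac fg-f+g\Big)ds\le\mathbb E_f\int\frac{(f-g)^2}{g}\,ds.\tag{5}$$

**Lemma 1.** *Consider the progeny of one stub, itself included, after time $\tau$ in the free tree.*

*(a) The expected number of its stubs owned $j$ levels below the original owner is $e^\tau\tau^j/j!$. The height $H$ of the free tree at time $L$ satisfies $\|H\|_2=O(L)$.*

*(b) Keep each edge independently with probability $w^\lambda$. Let $F$ count the stubs in the progeny whose owners are joined to the original owner by kept edges. Then $\mathbb EF=e^{2\alpha(\lambda)\tau}$, and $\mathbb EF^\nu\le C_\nu(\mathbb EF)^\nu$ for every $\nu\ge1$.*

Appendix A proves Lemma 1.

## IV. Information in Cascade Feedback

**Definition 3.** (Repeat mass.) The repeat mass $D$ is the sum of the final degrees of all users influenced in at least two trials.

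A subtree that is seen only once looks the same if its whole history is shifted in time. A second sighting is what measures elapsed time. The next lemma makes this precise.

**Lemma 2.** *Start the free tree from a known tree with $n_0$ users. Run the same policy with trials at times $0\le a_1\le a_2\le\cdots$ or at times $b_r=a_r+\Delta_r$. Put $a_0=\Delta_0=0$, and suppose that, for some $\delta\le1/2$ and all $r$,*
$$|\Delta_r|\le\delta,\qquad|\Delta_r-\Delta_{r-1}|\le\delta(a_r-a_{r-1}).$$
*Then the relative entropy of the first feedback law with respect to the second is at most*
$$C\delta^2\,(n_0+\mathbb ED+\mathbb E\sigma).$$
*Here $C$ is an absolute constant, $\sigma$ is the number of distinct seeds, and expectations refer to the first schedule.*

Appendix B proves Lemma 2.

## V. Limits of Adaptive Seeding

A policy can repeat a seed, spread its seeds, or reseed inside an earlier cascade. The following bound covers all of these choices.

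**Lemma 3.** *Under $P_\infty$, uniformly over policies, $\mathbb ED\le n^{\kappa+o(1)}$. For policies with at most $n^{o(1)}$ distinct seeds, $\kappa$ can be replaced by*
$$\kappa_1=\min_{0\le\lambda\le2}\{\lambda\rho+\alpha(\lambda)\}.$$

Appendix C proves Lemma 3.

## VI. Seed Selection for Learning Growth

### A. Problem Reformulation

We divide the history of the tree into fractions $u_0,u_1,u_2$. Users born in the first part serve as seeds. Selected descendants born in the second part are reached reliably by repetition. Users born in the last part are reached twice by chance.

**Definition 4.** (Plan.) A plan consists of $\lambda\in[0,2]$ and $u_0,u_1,u_2\ge0$ with sum 1, such that $u_0+u_1c(\lambda)\le\rho$. Its *value* is
$$\kappa'=u_0+u_1\big(\alpha(\lambda)+\lambda c(\lambda)\big)+u_2\,\alpha(2).$$

Convexity gives $\alpha+\lambda c\le1$, so $\kappa'\le1$. Each regime of (3) has a plan of value $\kappa$:

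1. In the first, take $\lambda=2$, $u_0=0$ and $u_1=\rho/c(2)$.
2. In the second, take $c(\lambda)=\rho$ and $u_1=1$.
3. In the third, take $\lambda=\lambda_0$, $u_2=0$ and $u_0+u_1c(\lambda_0)=\min(\rho,1)$.

### B. Algorithm Design

Fix a plan and $\varepsilon\in(0,1)$. Set
$$\eta=\varepsilon/4,\quad \bar u_i=(1-2\eta)u_i,\quad \zeta=\tfrac12\eta\min(\rho,1),\quad k_0=\lceil n^{(1-\bar u_0-\zeta)/2}\rceil.$$

**Algorithm 1: Crawl, mark and recapture** (one seed per trial)

1. *Crawl*, for $s\in(L-4\gamma,L-3\gamma]$. Start with $S=\{\text{founder}\}$. If $u_0>0$, seed each member of $S$ in turn for $\lceil\ln^2n\rceil$ trials, and add to $S$ every influenced user of degree at least $k_0$. Stop when all members are processed or the window ends.
2. *Mark*, for $s\in(L-3\gamma,L-2\gamma]$. Seed the members of $S$ in rotation.
3. *Recapture*, for $s\in(L-\gamma,L]$. Seed them in rotation again.
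4. Let $U$ be the set of users influenced in both Step 2 and Step 3. For $v\in U$, let $s_v,s_v'$ be the first such times and $d_v,d_v'$ the degrees then seen. Put
$$Y=\sum_{v\in U}d_v,\qquad X=\sum_{v\in U}\big(d_v-d_v'e^{-(s_v'-s_v)}\big).$$
Return $\hat N=nY/X$, or $\infty$ if $X\le0$.

Each window contains a trial, because $s_{r+1}-s_r\le\gamma/2$. When $\theta=1$, each contains a constant fraction of all trials. Trials outside the windows are ignored.

**Lemma 4.** *Suppose the multiplier is a function of the history of the unweighted tree, and $L-\tau(L)$ is bounded in probability. Then Algorithm 1 with a plan of value $\kappa'$ gives $Y\ge n^{\kappa'-\varepsilon}$ w.h.p.*

Appendix D proves Lemma 4.

## VII. Performance Analysis

In both theorems, the learner knows $\gamma$, $\theta$ and the weight law.

**Theorem 1.** *Fix $\varepsilon>0$. Uniformly over policies and over $N\ge n^{1+\kappa/2+\varepsilon}$, the total variation distance between the feedback laws under $P_N$ and $P_\infty$ tends to zero.*

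*Proof.* The multiplier of $P_N$ depends on the hidden size, so Lemma 2 does not apply directly. We pass through an intermediate law.

**1. The intermediate law.** Put $A=\ln n$ and $\delta=An/N$. Then $\delta^2n^\kappa\le A^2n^{-2\varepsilon}$, and $\delta\le n^{-1/4}$ for large $n$. For $s>L/2$, let $\hat Z(s)=Z(L/2)e^{2s-L}$. Let $Q$ be the law with multiplier 1 up to time $L/2$ and $1-\min(\hat Z/N,\delta)$ afterwards.

**2. $Q$ is close to $P_N$ even under full observation.** By (4) and Doob's inequalities, w.h.p.
$$\sup_\tau W(\tau)\le A,\qquad \sup_{\tau\ge L/2}|W(\tau)-W(L/2)|\le An^{-1/4}.$$
Under $Q$, this event gives $\hat Z(s)\le Ae^{2s}$. Thus the truncation at $\delta$ is inactive, and $s-\tau(s)\le\delta/2$. For $L/2<s\le L$ it follows that
$$|Z-\hat Z|=\big|W(\tau(s))e^{2\tau(s)}-W(L/2)e^{2s}\big|\le An(n^{-1/4}+\delta).$$
Before $L/2$ we have $Z/N\le\delta n^{-1/2}$. Hence, w.h.p. under $Q$, the two multipliers never differ by more than $2\delta n^{-1/4}$.

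Stop both processes when this bound first fails. Until then both multipliers exceed $1/2$. The laws choose parents by the same rule, so (5) bounds the relative entropy of the stopped laws by
$$8\delta^2n^{-1/2}\,\mathbb E_Q\int_0^L2Z\,ds\le8\delta^2\sqrt n=o(1),$$
where we used $\kappa>1/2$. By Pinsker's inequality, the entire histories under $Q$ and $P_N$ are within $o(1)$ in total variation.

**3. $Q$ is close to $P_\infty$ under cascade feedback.** The laws agree up to time $L/2$. Given everything up to then, both have deterministic multipliers. They are therefore free trees observed on two schedules, and these schedules satisfy Lemma 2 with $\delta L$ in place of $\delta$.

Average that lemma over the history. We have $\mathbb En_0=\sqrt n$ and $\mathbb E\sigma\le\min(KR,n)\le n^{\kappa+o(1)}$. By Lemma 3, the relative entropy of the feedback under $P_\infty$ with respect to $Q$ is at most $\delta^2n^{\kappa+o(1)}=o(1)$. Pinsker's inequality and the triangle inequality finish the proof. ∎

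Consequently, take any two capacities $N_1<N_2$ in this range. Under one of them, any given estimator errs by a factor of at least $\sqrt{N_2/N_1}$ with probability at least $1/2-o(1)$. This includes particle learning with any number of particles.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $n\le N\le n^{1+\kappa/2-\varepsilon}$. For Algorithm 1 with a plan of value $\kappa$, both $\hat N/N$ and $N/\hat N$ are bounded in probability.*

*Proof.*

**1. Sample size.** Since $N\ge n$,
$$L-\tau(L)=\int_0^L\frac ZN\,ds\le\tfrac12\sup W.$$
Lemma 4 therefore gives $Y\ge n^{\kappa-\varepsilon}$ w.h.p. Since $\inf W>0$, both $Z/n$ and $n/Z$ are bounded in probability, uniformly on $[L-3\gamma,L]$.

**2. Noise.** Label potential users by their sequences of birth ranks. Assign all identifiers, weights and cascade coins in advance, and include them in the initial σ-field. They are independent of the growth.

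Paths in a tree are unique, and the rotation is fixed after the crawl. Thus membership of $v$ in $U$, and the time $s_v'$, are determined at time $s_v$. The degree of $v$ has intensity $\mu\deg v$, so
$$X=\Gamma-\sum_{v\in U}M_v,\qquad \Gamma=\sum_{v\in U}\int_{s_v}^{s_v'}\deg_s(v)\,e^{-(s-s_v)}(1-\mu(s))\,ds.$$
Here $M_v$ is the integral of $e^{-(s-s_v)}$ over $(s_v,s_v']$ against the compensated degree of $v$. These martingale increments are orthogonal, since no two users gain a child simultaneously. Given the past at $s_v$, the variance of $M_v$ is at most $\int_0^\infty e^{-2u}d_ve^u\,du=d_v$.

List $U$ in order of $s_v$, breaking ties by label. Let $U_i$ be the longest initial segment with $\sum d_v\le2^i$. Membership in $U_i$ is also determined at time $s_v$, so $\mathbb E(\sum_{U_i}M_v)^2\le2^i$. Apply Chebyshev's inequality for each $i\le3\ln n$. As $Y\le n^2$ w.h.p., a union bound gives
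$$|X-\Gamma|\le\sqrt{2Y}\ln n\quad\text{w.h.p.}\tag{6}$$

**3. Signal.** We have $\gamma\le s_v'-s_v\le3\gamma$. By (6) and $\Gamma\ge0$, w.h.p.
$$\sum_{v\in U}d_v'\le e^{3\gamma}(Y-X)\le2e^{3\gamma}Y.$$
Substituting $1-\mu=Z/N$ yields
$$\gamma e^{-3\gamma}\,Y\,\frac{Z(L-3\gamma)}N\le\Gamma\le6\gamma e^{3\gamma}\,Y\,\frac{Z(L)}N.$$
So $\Gamma$ equals $Yn/N$ up to a factor bounded above and below in probability. Finally, $Yn/N\ge\sqrt Y\,n^{\varepsilon/2}$ w.h.p. Hence (6) gives $X/\Gamma\to1$ in probability. ∎

The same exponent governs the growing speed.

**Corollary 1.** *Let $N=\infty$, and compute $n$ and $\kappa$ from $\gamma$. If $0\le\delta\le n^{-\kappa/2-\varepsilon}$, the feedback laws for rates $\gamma$ and $(1-\delta)\gamma$ are within $o(1)$ in total variation under every policy. If $n^{-\kappa/2+\varepsilon}\le\delta\le1/\ln n$, Algorithm 1 with a plan of value $\kappa$ distinguishes them w.h.p.*

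*Proof.* The slower tree has multiplier $1-\delta$. The first claim follows from Lemma 2, with $n_0=1$ and parameter $\delta L$, and Lemma 3.

For the second, test whether $X>2\sqrt Y\ln n$. Lemma 4 and (6) hold under both rates. Under the first $\Gamma=0$, while under the second $\Gamma\ge\gamma e^{-3\gamma}\delta Y$. ∎

**Corollary 2.** *For policies with at most $n^{o(1)}$ distinct seeds, Theorems 1 and 2 hold with $\kappa_1$ in place of $\kappa$, and seeding only the founder suffices. We have $\kappa_1<\kappa$ exactly when $c(\lambda_0)<\rho<c(0)$. This range is nonempty exactly when $\mathbb E\ln(1/w)>2$.*

*Proof.* For the lower bound, use the second part of Lemma 3 and $\kappa_1>1/2$ in the proof of Theorem 1.

There is always a plan of value $\kappa_1$ with $u_0=0$. If $\rho\le c(2)$, use the first plan of Section VI. Otherwise take $u_1=1$ and $c(\lambda)=\min(\rho,c(0))$. The proof of Theorem 2 then applies.

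The comparison with $\kappa$ follows from (3) and the strict convexity of $\alpha$. ∎

For a uniform activation probability $p\ge e^{-2}$, repeatedly seeding the founder thus attains the optimal exponent at every growth rate in our model.

## VIII. Conclusion

On preferential attachment trees with i.i.d. static weights, cascade feedback resolves the growing speed to relative accuracy $n^{-\kappa/2+o(1)}$. It reveals the order of the capacity only from $N^{2/(2+\kappa)+o(1)}$ users onwards. The statistic used in [1], degree increments of twice-influenced users, suffices to attain both exponents.

We have not treated several edges per newcomer or drifting weights. Our lower bound remains valid when $\gamma$ and $\theta$ are unknown, but our matching estimator uses them.

## Appendix A. Proof for Lemma 1

(a) The expected level counts satisfy $m_j'=m_j+m_{j-1}$, with $m_{-1}=0$. Hence $m_j=e^\tau\tau^j/j!$ and $\sum_j2^jm_j=e^{3\tau}$. The founder has two stubs, so $\mathbb P(H\ge h)\le2e^{3L}2^{-h}$. This gives the bound on $H$.

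(b) The process $F$ jumps at rate $F$. A jump has size 2 with probability $\mathbb Ew^\lambda$ and size 1 otherwise, so its mean is $2\alpha$. This gives $\mathbb EF$. For integers $k\ge2$, since $F\ge1$,
$$\frac d{d\tau}\mathbb EF^k\le2\alpha k\,\mathbb EF^k+C_k'\,\mathbb EF^{k-1}.$$
Induction gives $\mathbb EF^k\le C_ke^{2\alpha k\tau}$. Jensen's inequality covers noninteger orders. ∎

## Appendix B. Proof for Lemma 2

Call the two schedules A and B. We build a record that determines the feedback, and compare its two laws.

**Separate clocks.** We reveal the tree only as cascades reach it. When $v$ is influenced, we *expose* it: we reveal the births of its children up to the current time. Identifiers, weights and coins have the same laws in A and B and are recorded as needed.

Each revealed user $v$ has an *anchor* $(x_v,y_v)$. Its coordinates are the times, in A and B respectively, up to which the children of $v$ have been revealed. Initial users have anchor $(0,0)$. We maintain, for the current and all later trials $r$,
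$$|y_v-x_v|\le\delta,\qquad|\Delta_r-(y_v-x_v)|\le\delta(a_r-x_v).\tag{7}$$

To expose $v$ in trial $r$, define an *offset* $V$ on $[x_v,a_r]$. It starts at $y_v-x_v$, moves towards $\Delta_r$ at speed $\delta$, and stays there on arrival. By (7), it arrives by time $\min(a_r,x_v+2)$. Therefore $s\mapsto s+V(s)$ is an increasing bijection from $[x_v,a_r]$ to $[y_v,b_r]$.

In A, we record the birth times of the new children. In B, we record their preimages under this map. A child with recorded time $s$ gets anchor $(s,s+V(s))$, and $v$ gets anchor $(a_r,b_r)$. This preserves (7), because $|V|\le\delta$ and, for $r'\ge r$,
$$|\Delta_{r'}-V(s)|\le\delta(a_{r'}-a_r)+\delta(a_r-s).$$
Anchors and feedback are the same functions of the record in both models.

**Cost of an exposure.** In the free tree, users produce children through independent Markov processes indexed by age. Given the record so far, the new recorded births therefore have intensity $\deg v$ in A and $(1+V')\deg v$ in B.

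Call a birth *costly* if $V'\ne0$ at its recorded time. By (5), an exposure contributes at most $2\delta^2$ times its expected number of costly births under A. By the chain rule and data processing, it remains to count costly births.

**Counting.** Births revealed at a user's second or later exposure number at most $D$.

Now consider the first exposure of a user $v$, in trial $r$. Suppose that $v$ is not initial and that its parent is also first exposed in trial $r$. Then the offset of $v$ is a restriction of its parent's offset. In every other case, call $v$ an *entry*.

Following parents upwards, each costly birth at a first exposure is assigned to an entry $z$. It belongs to the progeny of the stubs that $z$ held at its original anchor time $x_z$, and it occurs by time $x_z+2$. Nothing about this progeny has been revealed when $z$ becomes an entry. So the expected number of births assigned to $z$ is at most $e^4$ per stub.

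Initial entries hold at most $2n_0$ stubs in total. Every other entry $z$ holds one stub, and its parent was exposed in an earlier trial. There are two cases.

- The parent is influenced again in trial $r$. Then $z$ is a child of a twice-influenced user, and there are at most $D$ such children.
- The parent is not influenced in trial $r$. No proper descendant of $z$ has been seen, so $z$ must itself be a seed. There are at most $\sigma$ such entries.

The relative entropy is thus at most $2\delta^2\big[\mathbb ED+e^4(2n_0+\mathbb ED+\mathbb E\sigma)\big]$. ∎

## Appendix C. Proof for Lemma 3

Work on the tree at time $L$, and draw coins for all its edges in every trial. Write $a\preceq v$ if $a$ is $v$ or an ancestor of $v$. Let $\pi_{av}$ be the product of the weights on the path from $a$ down to $v$. Write $a\to_rv$ if this path is live in trial $r$.

Let $A_r$ consist of the seeds of trial $r$ and their ancestors. Then $|A_r|\le K(H+1)$, and $A_r$ does not depend on the coins of trial $r$. If $v$ is influenced in trial $r$, then $a\to_rv$ for some $a\in A_r$, namely the top of the path from the seed to $v$.

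Fix $\lambda$, write $\alpha=\alpha(\lambda)$, and put
$$\Lambda_a=\sum_{v\succeq a}\deg(v)\,\pi_{av}^\lambda.$$
For $\lambda\ge1$, also put
$$\xi_{a,r}=\sum_{v\succeq a}\deg(v)\,\pi_{av}^{\lambda-1}\mathbf 1\{a\to_rv\}.$$
Both are conditional expectations of the variable $F$ in Lemma 1(b), started at the birth of $a$. For the founder we sum two copies. For $\xi_{a,r}$, an edge is kept if it is live in trial $r$ and passes an extra coin of bias $w^{\lambda-1}$.

Users are born at mean rate $2e^{2s}$. Jensen's inequality gives, for $\nu\ge1$,
$$\mathbb E\sum_a\Lambda_a^\nu\le C_\nu'\Big(n^{\alpha\nu}+\int_0^L2e^{2s}e^{2\alpha\nu(L-s)}ds\Big)\le n^{\max(\alpha\nu,1)+o(1)}.\tag{8}$$
The same bound holds for $\xi_{a,r}$, for each $r$. Let $M$ be the maximum of all these variables. Since $R$ is at most polynomial in $n$, taking $\nu$ arbitrarily large in (8) gives
$$\|M\|_2\le n^{\alpha+o(1)}.\tag{9}$$

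**Case $1\le\lambda\le2$.** Suppose $v$ is influenced in two trials, and take the lower of the two corresponding ancestors. Its path to $v$ is live in both. Hence
$$D\le\sum_r\sum_{a\in A_r}\sum_{v\succeq a}\deg(v)\,\mathbf 1\{a\to_rv\}\,\mathbf 1\{\exists r'\ne r:\ a\to_{r'}v\}.$$
In the $r$-th term, averaging over the coins of trial $r$ replaces the first indicator by $\pi_{av}$.

If $R\pi_{av}\ge1$, use $\pi_{av}\le R^{\lambda-1}\pi_{av}^\lambda$ and drop the second indicator. Otherwise use $\pi_{av}\le R^{\lambda-2}\pi_{av}^{\lambda-1}$ and bound the second indicator by a sum over $r'$. The sum over $v$ is then at most
$$R^{\lambda-1}\Lambda_a+R^{\lambda-2}\sum_{r'}\xi_{a,r'}\le2R^{\lambda-1}M.$$
By Lemma 1(a) and (9),
$$\mathbb ED\le2KR^\lambda\,\mathbb E[(H+1)M]\le n^{\lambda\rho+\alpha+o(1)}.$$

**Case $0<\lambda<1$.** Here we count all influenced users. Let $k_a$ be the number of trials with $a\in A_r$. Condition on the tree history and the weights, and abbreviate $\pi=\pi_{av}$. Each such trial reaches $v$ from $a$ with conditional probability $\pi$. Separating the first $\lfloor1/\pi\rfloor$ of them, the probability that one succeeds is at most
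$$\pi\,\mathbb E\min(k_a,1/\pi)+\mathbb P(k_a\pi\ge1)\le2\,\mathbb E(k_a\pi)^\lambda.$$
Consequently,
$$\mathbb ED\le2\,\mathbb E\sum_ak_a^\lambda\Lambda_a.\tag{10}$$
Since $\sum_ak_a\le RK(H+1)$, Hölder's inequality and (8) give
$$\mathbb ED\le2\big(RK\,\mathbb E(H+1)\big)^\lambda\Big(\mathbb E\sum_a\Lambda_a^{1/(1-\lambda)}\Big)^{1-\lambda}\le n^{\lambda\rho+\max(\alpha,1-\lambda)+o(1)}.$$

With at most $n^{o(1)}$ distinct seeds, the sum in (10) has at most $n^{o(1)}(H+1)$ nonzero terms. Each is at most $R^\lambda M$, so (9) gives the exponent $\lambda\rho+\alpha$ instead.

**Case $\lambda=0$.** Use $\mathbb ED\le2n$.

Minimizing over $\lambda$ proves both statements. ∎

## Appendix D. Proof for Lemma 4

Times in this proof refer to the free tree. By assumption, w.h.p. all three windows lie between free times $L-\ln\ln n$ and $L$. Also w.h.p., there are at most $n^2$ users and $H\le\ln^2n$.

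**1. Starting stubs.** We choose a set $\mathcal I$ of stubs present at time $(\bar u_0+\eta)L$. If $u_0=0$, take all the founder's stubs. Otherwise take one stub from each user born by time $\bar u_0L$. In both cases $|\mathcal I|\to\infty$ in probability, and $|\mathcal I|\ge n^{\bar u_0}/\ln n$ w.h.p.

We claim that all but an $o(1)$ fraction of these stubs have their owner in $S$, w.h.p. This is immediate if $u_0=0$, so let $u_0>0$.

A non-founder of age $t$ has a geometric degree with parameter $e^{-t}$. The expected number of users with degree at least $k_0$ at time $L$ is therefore at most
$$1+2n\int_0^1y(1-y)^{k_0-1}dy\le1+2n/k_0^2.$$
So $|S|\le n^{\bar u_0+2\zeta}$ w.h.p. The plan satisfies
$$\rho-\bar u_0-\bar u_1c(\lambda)\ge2\eta\rho\ge4\zeta,\tag{11}$$
so the crawl finishes within its window.

When a member of $S$ is processed, each existing child is missed with probability at most $(1-w_0)^{\ln^2n}$. Hence w.h.p. none is missed. Given the tree at time $\bar u_0L$, each of its users has degree below $k_0$ at time $L-\ln\ln n$ with probability at most $2n^{-\zeta/2}\ln n$. A union bound over ancestors and Markov's inequality show that, for all but an $o(1)$ fraction of these users, the whole path from the founder has degree at least $k_0$. Such users enter $S$, which proves the claim.

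**2. Descendants reached by repetition.** Write $c=c(\lambda)$ and fix a large constant $B$. For a stub owned by $a$, define its *successors* as the stubs in its progeny after time $B$ whose owners $v$ satisfy $\pi_{av}\ge e^{-2cB}$. By Lemma 1(a), their mean number is
$$m_B=e^{2B}\,\mathbb P(\Xi_B\le2cB),$$
where $\Xi$ is a compound Poisson process with rate 1 and jumps $\ln(1/w)$.

We have $\mathbb Ee^{-\lambda\Xi_B}=e^{2B(\alpha(\lambda)-1)}$. Under the corresponding exponential tilt, $\Xi_B$ has mean $2cB$. By the central limit theorem, it then lies in $[2cB-\sqrt B,\,2cB]$ with probability bounded away from zero. Undoing the tilt gives
$$m_B\ge e^{2B(\alpha(\lambda)+\lambda c-\eta)}>1$$
for sufficiently large $B$.

Starting from $\mathcal I$, take successors for $\lfloor\bar u_1L/B\rfloor$ generations. This defines independent Galton–Watson processes with finite offspring variance. Call their last generation the *middle stubs*.

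If a middle stub is owned by $v$ and its starting stub by $a$, then $\pi_{av}\ge n^{-\bar u_1c}$. Suppose $a\in S$ and $\rho>0$. Then $a$ is seeded at least $n^{\rho-\bar u_0-3\zeta}$ times in each of the mark and recapture windows. By (11), the probability that one of these windows has no trial in which $a$ is seeded and reaches $v$ is at most $2\exp(-n^\zeta)$.

Thus w.h.p. every middle stub with $a\in S$ has such a trial in each window. If $\rho=0$, the plan forces $u_0=u_1=0$. Then $v$ is the founder, and the same conclusion holds.

Assign to each middle stub the first such pair of trials. If there is none, assign the first trial of each window.

**3. Descendants reached by chance.** Follow each middle stub for a further time $\bar u_2L$. Keep an edge in its progeny if it is live downwards in both assigned trials.

The assignment depends on the tree, the weights, the crawl and the coins of older edges. It does not depend on the mark or recapture coins of these new edges. Given the tree and the weights, the new edges are therefore kept independently with probabilities $w^2$.

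For $i\in\mathcal I$, let $C_i$ be the sum, over its middle stubs, of the resulting counts $F$ from Lemma 1(b). Given the history up to time $(\bar u_0+\eta)L$, the $C_i$ are i.i.d. with mean
$$\bar C=m_B^{\lfloor\bar u_1L/B\rfloor}\,n^{\bar u_2\alpha(2)}.$$
Their second moment is $O(\bar C^2)$, by Lemma 1(b) and the variance formula for a supercritical Galton–Watson process. Chebyshev's inequality gives $\sum_iC_i\ge\frac34|\mathcal I|\bar C$ w.h.p.

Let $\mathcal B\subseteq\mathcal I$ consist of the stubs whose owners lie outside $S$. By Step 1,
$$\sum_{i\in\mathcal B}C_i\le\Big(|\mathcal B|\sum_{i\in\mathcal I}C_i^2\Big)^{1/2}=o(|\mathcal I|\bar C)$$
in probability.

All remaining counted stubs are distinct and exist by time $(1-\eta)L$, before the windows begin. Their owners are influenced in both the mark and recapture windows, so each stub contributes 1 to $Y$. Therefore, w.h.p.,
$$Y\ge\tfrac12|\mathcal I|\bar C\ge n^{(1-2\eta)\kappa'-\eta-o(1)}\ge n^{\kappa'-\varepsilon}.\qquad∎$$
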